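# Trainable Transformer in Transformer, in Dual Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Panigrahi, Malladi, Xia and Arora showed that a transformer of moderate size, called TinT, can fine-tune another transformer during one inference pass. Their proof keeps the inner model's weights in the context and builds separate forward, backward and descent modules to read and rewrite them. We give a short proof of their theorem in which no weight is placed in the context or rewritten. By the classical dual form of gradient descent, an updated linear layer is the original layer plus linear attention over the training tokens. The simulation then reduces to block matrix multiplication and one identity for transposed attention. We use the same layer types, embedding dimension, number of heads and simulated gradient as TinT. Where the original theorem allows constants up to 150, we obtain 34, 36 and 3.

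## 1. Introduction

Language models can pick up a new task from their context alone (Brown et al., 2020). One proposed explanation is that a transformer, the *simulator*, runs gradient descent on an internal *auxiliary* model. Early constructions handled linear auxiliary models and small fully connected networks (Akyürek et al., 2023; von Oswald et al., 2023; Giannou et al., 2023).

The TinT construction of Panigrahi et al. (2024) handles an auxiliary model that is itself a transformer. Since a simulator cannot change its own weights, TinT holds the auxiliary weights in prefix embeddings. Much of the proof arranges, reads and overwrites these embeddings within the parameter budget.

This machinery can be avoided. The original weights fit in the budget as ordinary weights of the simulator. The update is a sum of outer products whose factors are already at the training tokens after backpropagation, so attention can apply it without forming it. This removes the prefix, the stacking of weights and all the descent modules.

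> **One inference pass can carry out a step of simulated gradient descent.**
>
> **Theorem 1.1.** Let the auxiliary transformer have $L$ layers, embedding dimension $D$, $H$ heads and maximum sequence length $T$. Let $S$ be the hyperparameter of TinT (Section 2.2), and put $h=\min(S^2,H)$. There is a simulator with embedding dimension $SD$ and $h$ heads that runs the forward pass, computes the simulated gradient and evaluates the updated auxiliary model, exactly and on every input. Its number of parameters is at most
> $$\left(34\,\frac{S^2D^2}{h}+36\,SDh+3\,\frac{TDS}{h}\right)L .$$

The bound printed in Theorem 1.1 of Panigrahi et al. is
$$\left(\frac{(c_1S^2+c_3)D^2}{h}\cdot D^2+c_2SDh+c_3\frac{TDS}{h}\right)L,\qquad c_1,c_2,c_3<150 .$$
Their Table 3 indicates that the second factor $D^2$ is a misprint. Our bound implies theirs with or without it.

The paper is organized as follows.

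1. Section 2 defines the two models and states the dual form.
2. Section 3 simulates the forward pass.
3. Section 4 defines the simulated gradient and treats the two backward steps that mix positions.
4. Section 5 assembles the simulator and counts its parameters.

The appendix proves the four lemmas used along the way. It also shows that the same lemmas give a simulator that reads and writes weights in a prefix, as TinT does. No proof relies on an earlier result.

## 2. Design Considerations

We restate the setting of Panigrahi et al. in matrix notation, with one row per token.

### 2.1. Input structure and auxiliary model

The first $r$ of the $T$ input tokens are training data, and the rest are test data. Shorter inputs are padded at the end. Let $\Lambda$ be the $T\times T$ diagonal matrix whose first $r$ diagonal entries are 1 and whose other entries are 0.

A *variable* is a $T\times D$ matrix. We write $X=[X^1,\dots,X^H]$ for its division into heads of width $m=D/H$. The embedding layer supplies two variables. The first, $U$, lists the rows of the embedding matrix $E$ selected by the tokens. The second, $X_0$, is $U$ plus the auxiliary position embeddings.

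**Definition 2.1 (Auxiliary model).** Starting from $X_0$, the model computes a sequence of variables ending in $X_{\rm out}$, and predicts $\operatorname{softmax}(X_{\rm out}E^\top)$. Each new variable $Y$ is obtained from earlier ones by one of four kinds of *node*.

- **Sum:** $Y=X+Z$.
- **Affine:** $Y=XM+\mathbf 1b^\top$, with $M\in\mathbb R^{D\times D}$ and $b\in\mathbb R^D$.
- **Row-wise:** $Y=\phi(X)$, where $\phi$ is the activation or is layer normalization without gain and bias.
- **Attention:** $Y=[A_1V^1,\dots,A_HV^H]$, where $A_a=\operatorname{softmax}(Q^a(K^a)^\top)$ under the causal mask.

We absorb the attention scale into the query weights, and we let normalization send constant vectors to zero.

A transformer layer has $O(1)$ nodes, of which 14 are affine. Four are the attention projections, and two carry the gains and biases of the normalizations. The other eight form the feed-forward network, whose hidden width $4D$ is cut into four parts. Its output bias is attached to one of the parts. With a final normalization, the model has $14L+1$ affine nodes.

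### 2.2. Simulator layers

We keep the two conditions that TinT's construction places on $S$. First, $h=SS'$ for an integer $S'$ (their Section 3.1). Second, $S\ge3$, so that a query, a key and a value fit in one embedding (their Appendix E). TinT itself takes $S=4$. Remark B.1 discusses $S\le 2$.

We view an embedding in $\mathbb R^{SD}$ either as $S$ *slots* of width $D$ or as $h$ *slices* of width $d=SD/h$. A slot consists of $S'$ slices. From $h\le S^2$ and $h\le H$ we get
$$S'^2\le h,\qquad d\ge 3m. \tag{1}$$

**Definition 2.2 (Simulator).** A simulator is a sequence of layers. Through residual connections, each layer reads a sum of outputs of any earlier layers. There are four types of layer (Panigrahi et al., Appendices C, D.1, F.1 and G).

- A **split-wise linear layer** applies a separate $d\times d$ matrix to each slice and adds a bias. Its matrices have $hd^2=S^2D^2/h$ entries.
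- A **dimension-wise linear layer** applies, for each $i\le d$, an $h\times h$ matrix to the $i$th coordinates of the $h$ slices, and adds a bias. Its matrices have $dh^2=SDh$ entries.
- A **row-wise layer** applies the activation, or normalizes each slot.
- A **self-attention layer** has one head per slice, and its three projections are composed of the linear layers above. A $T\times d$ *position matrix* may be added to the queries, to the keys or to the values of all heads. A head with $q,k,v\in\mathbb R^{T\times d}$ returns either the causal softmax attention $\operatorname{softmax}(qk^\top)v$ or the linear attention $qk^\top\Lambda v$ over the training segment.

The split point $r$ enters only through the mask $\Lambda$, and no token sees a later test token.

As in TinT, the simulator borrows the auxiliary embedding layer and language model head, including the map $X\mapsto\operatorname{softmax}(XE^\top)E$. These are outside the parameter count. We count every other stored entry, zeros included. Shared weights are counted once, again as in TinT.

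Call a variable *available* if some sum of layer outputs holds it in slot 1, with zeros in the other slots. A dimension-wise layer can replace the slices by any linear combinations of them, so it can move, scale and erase slots. Hence, if $X,Y,Z$ are available, $O(1)$ layers make $\phi(X)$ or any fixed linear combination of the three available. Also, $O(1)$ layers produce the *packed* embedding $[X,Y,Z,0,\dots,0]$.

### 2.3. Updating without write access

Suppose an affine node has input $X$ and output gradient $G$, where $G=\Lambda G$. A gradient step replaces $M$ by $M'=M-\eta X^\top G$. For any new input $X'$,
$$X'M'=X'M-\eta\,X'X^\top\Lambda G. \tag{2}$$
This is the dual form of a trained linear layer (Aizerman et al., 1964; Irie et al., 2022). The first term uses only the original weights. The second is linear attention with queries $X'$, keys $X$ and values $G$.

## 3. Efficient Forward Propagation

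Cut each variable into its $S'$ slices. Both terms of (2) then consist of $S'^2$ block products. By (1), each product can be given its own slice.

**Lemma 3.1 (Linear layer).** *If $X,Y,Z$ are available, then $O(1)$ layers make $XM+\mathbf 1b^\top$ and $XY^\top\Lambda Z$ available. Only one of these layers, a split-wise one, depends on $M$ and $b$.*

For an attention node, we place one auxiliary head in each slice and process $h$ heads at a time.

**Lemma 3.2 (Self-attention).** *If $Q,K,V$ are available, then $O(\lceil H/h\rceil)$ layers make $[A_1V^1,\dots,A_HV^H]$ available.*

Sums and row-wise nodes were covered in Section 2.2, so these lemmas complete the forward pass.

## 4. Simulated Gradient

### 4.1. Backpropagation rules

TinT modifies backpropagation for the next-token cross-entropy loss in two ways. It uses finite differences at row-wise nodes, and it passes no gradient through attention scores. The following definition collects its rules (Panigrahi et al., Section 4 and Appendices D–H).

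**Definition 4.1 (Simulated gradient).** Fix $\epsilon>0$. For $t<r$, row $t$ of $\partial X_{\rm out}$ is row $t$ of $\operatorname{softmax}(X_{\rm out}E^\top)E$ minus row $t+1$ of $U$. Its other rows are zero. For every other variable $X$, the matrix $\partial X$ is the sum of the contributions from the nodes that read $X$:

| Node with output $Y$ | Contribution |
|---|---|
| Sum | $\partial Y$ to each summand |
| Affine | $\partial Y\,M^\top$ to $X$ |
| Row-wise | $\big(\phi(X+\epsilon\,\partial Y)-\phi(X)\big)/\epsilon$ to $X$ |
| Attention | $[A_1^\top\partial Y^1,\dots,A_H^\top\partial Y^H]$ to $V$, and zero to $Q$ and $K$ |

An affine node is updated with learning rate $\eta$ by
$$M'=M-\eta X^\top\partial Y,\qquad b'^\top=b^\top-\eta\,\mathbf 1^\top\partial Y .$$
The embeddings, the query and key parameters and the normalization gains are frozen. So are the zero biases introduced by cutting the feed-forward network.

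If the rows of $\partial Y$ after row $r$ vanish, the same holds for each contribution. For attention, this is because $A_a^\top$ is upper triangular. By induction,
$$\Lambda\,\partial Y=\partial Y\quad\text{for every variable }Y. \tag{3}$$

### 4.2. Transposing attention through windows

Two backward steps mix positions: multiplication by $A_a^\top$, and the shift that pairs each token with its label. One identity handles both.

Put $w=d-m$, so that $w\ge 2d/3$ by (1). For an integer $c$, let the *window* $p_c$ be the $T\times w$ matrix whose $(t,i)$ entry is 1 if $t=c+i$ and 0 otherwise. Let $\mathcal C$ be the set of multiples of $w$ in $[0,T)$. Every position equals $c+i$ for exactly one $c\in\mathcal C$ and one $1\le i\le w$. Therefore
$$\sum_{c\in\mathcal C}p_{c+k}\,p_c^\top=N_k, \tag{4}$$
where the $(t,j)$ entry of $N_k$ is 1 if $t=j+k$ and 0 otherwise. Since $N_0=I$,
$$A_a^\top\Lambda G^a=\sum_{c\in\mathcal C}p_c\,(A_ap_c)^\top\Lambda G^a. \tag{5}$$
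Each term takes two attention layers. Softmax attention with values $p_c$ computes $A_ap_c$, and linear attention uses the result as its keys.

**Lemma 4.2 (Transposed attention).** *If $Q,K,G$ are available, then $O(\lceil H/h\rceil\lceil T/d\rceil)$ layers make $[A_1^\top\Lambda G^1,\dots,A_H^\top\Lambda G^H]$ available.*

Taking $k=\pm1$ in (4) gives the shifts.

**Lemma 4.3 (Language model head).** *If $X_{\rm out}$ and $U$ are available, then $O(\lceil T/d\rceil)$ layers make $\partial X_{\rm out}$ available.*

## 5. Evaluating the Updated Model

*Proof of Theorem 1.1.* The simulator goes through the nodes three times.

**Forward pass.** By Section 2.2 and Lemmas 3.1 and 3.2, each variable of the auxiliary model becomes available in turn.

**Backward pass.** Lemma 4.3 gives $\partial X_{\rm out}$. Now visit the nodes in reverse order. Section 2.2 gives the contributions of sums and row-wise nodes. Lemma 3.1, applied to $M^\top$, gives those of affine nodes. Lemma 4.2 and (3) give those of attention nodes. So every $\partial Y$ becomes available, and the simulator holds each gradient $X^\top\partial Y$ as its two factors.

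**Evaluation.** Let primes denote the variables of the updated model, with $X_0'=X_0$. Only the affine nodes change. Let $C$ be the variable whose rows all equal $(1,0,\dots,0)$. It is produced by a bias, and $CC^\top=\mathbf 1\mathbf 1^\top$. By (2) and (3),
$$Y'=\big(X'M+\mathbf 1b^\top\big)-\eta\,X'X^\top\Lambda\,\partial Y-\eta\,CC^\top\Lambda\,\partial Y ,$$
where a correction term is omitted if its parameter is frozen. Lemma 3.1 gives each term. By induction $X'_{\rm out}$ becomes available, and the language model head returns the predictions of the updated model.

**Parameter count.** The table lists all distinct linear layers used in Section 2.2, in this proof and in Appendices A–C. The maps $B$ and $R$ are defined in Appendix B.

| Purpose | Split-wise | Dimension-wise |
|---|---|---|
| $(M,b)$ and $M^\top$ for each affine node | $28L+2$ | 0 |
| Moving slot 1 to slot 2 or 3; erasing all slots but the first | 0 | 3 |
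| The scalars $0,1,-1,\epsilon,1/\epsilon,-\eta$; the constant $C$ | 0 | 7 |
| Copying and summing slices in Lemma 3.1 | 0 | 4 |
| The head shifts $B$ and $B^\top$ | 2 | 0 |
| $R$ on each of three slots; $R^\top$ | 2 | 4 |
| **Total** | $28L+6\le34L$ | $18\le 18L$ |

The only position matrices are $P_c=[0_{T\times m},\,p_c]$ with $-1\le c\le T$. Row $t$ of $P_c$ depends only on $t-c$. So each $P_c$ is a run of consecutive rows in one shared table, which has $(2T+1)d\le3TDS/h$ entries.

There are at most $52L$ distinct linear layers, each with $SD$ bias entries. The normalization layer has $2D$ entries for its unit gain and zero bias. The all-one and all-zero vectors that switch position matrices on and off have $2h\le 2D$ entries. Since $h\ge S\ge3$, these remaining entries number at most
$$52LSD+4D\le54LSD\le18L\cdot SDh .$$
The total is at most $34L\cdot S^2D^2/h+36L\cdot SDh+3L\cdot TDS/h$. ∎

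**Example.** For OPT-125M we have $L=12$, $D=768$, $H=12$ and $T=2048$. With $S=4$, the itemized count is below 0.28 billion parameters, including the auxiliary weight matrices. Panigrahi et al. report 1.2 billion.

**Depth.** The simulator has $O(L\lceil H/h\rceil\lceil T/d\rceil)$ layers. The original theorem states no depth bound, but its construction uses $O(L)$ layers. That construction assumes $h\ge H$ and stores all $HT$ attention scores of a token in the token's embedding (their Appendix E). At width $SD$, this requires $h=H$ and $T\le d$. In that range our simulator also has $O(L)$ layers. The two ceiling factors account for the other values of $H$ and $T$.

## 6. Related Work

**Simulating gradient descent:** Akyürek et al. (2023) and von Oswald et al. (2023) construct transformers that train linear models. Giannou et al. (2023) and Bai et al. (2023) also train small neural networks. To our knowledge, the only earlier proof of the theorem is that of Panigrahi et al. (2024). We take from them the architecture, the simulated gradient and the division of the feed-forward network. Two further ideas are theirs: sharding a product across heads, and reading transposed scores with one-hot queries. Recomputing attention one block at a time during backpropagation, as in (5), is familiar from FlashAttention (Dao et al., 2022).

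**Dual form:** Identity (2) goes back to Aizerman et al. (1964). Irie et al. (2022) state it as attention for the layers of a deep network, and Dai et al. (2022) use it to interpret in-context learning. Closest to our evaluation pass are Clark et al. (2022), who apply gradient updates by linear attention in a small network placed on top of a transformer. Sun et al. (2024) derive the dual form for multi-layer perceptrons trained at test time. In these two works the inner model contains no attention. Our contribution is to use the identity in place of TinT's read and write machinery, within TinT's layer types and budget.

**Transformer expressivity:** Liu et al. (2026) construct fixed transformers that reproduce the forward pass of any transformer in a given class through a change of input embedding. They do not simulate training.

## 7. Discussion

A simulator does not need write access to the auxiliary weights in order to fine-tune them. It needs only the activations and gradients at the training tokens, which TinT's residual connections already retain.

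Like the original theorem, ours concerns the simulated gradient in exact arithmetic. How well this approximates the true gradient is a separate question, which Panigrahi et al. study both theoretically and empirically. We have run no experiments, and we make no claim that pre-trained models use this mechanism.

## Overview of the appendix

Appendix A proves Lemma 3.1, Appendix B proves Lemmas 3.2 and 4.2, and Appendix C proves Lemma 4.3. Appendix D gives the variant with prefix embeddings, which Theorem 1.1 does not use.

## A. Linear layer

*Proof of Lemma 3.1.* Write $X_1,\dots,X_{S'}$ for the slices of $X$, and do the same for $Y$, $Z$ and $b$. Cut $M$ into $d\times d$ blocks $M_{ij}$. The $j$th slices of the two targets are
$$\sum_i X_iM_{ij}+\mathbf 1b_j^\top\qquad\text{and}\qquad\sum_iX_iY_i^\top\Lambda Z_j .$$
By (1), we can label $S'^2$ distinct slices by the pairs $(i,j)$. We use four dimension-wise layers, each of which sets unused slices to zero. Three of them copy $X_i$, $Y_i$ and $Z_j$, from slots 1, 2 and 3 respectively, into slice $(i,j)$. The fourth sums the slices $(i,j)$ over $i$ and writes the result in slice $j$ of slot 1.

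For the first target, copy $X$. Apply the split-wise layer with matrix $M_{ij}$ on slice $(i,j)$ and bias $b_j$ on slice $(1,j)$. Then sum.

For the second target, pack $X,Y,Z$ and apply linear attention with the three copying layers as projections. Head $(i,j)$ returns $X_iY_i^\top\Lambda Z_j$. Then sum. ∎

## B. Self-attention layer

Both proofs use two preparations.

**Reduction to the first $h$ heads.** Let $B$ be the $D\times D$ matrix with $XB=[X^{h+1},\dots,X^H,0,\dots,0]$. Multiplication by $B^\top$ moves every head $h$ places to the right and drops those that pass place $H$.

Let $F$ be the map in either lemma, and let $F_0$ be $F$ with all output heads after the $h$th set to zero. Since $F$ applies the same rule to each head separately,
$$F(Q,K,V)=\sum_{0\le k<H/h}F_0(QB^k,KB^k,VB^k)\,(B^\top)^k .$$
Horner's rule evaluates this with $O(\lceil H/h\rceil)$ uses of $F_0$ and Lemma 3.1. So it suffices to compute $F_0$.

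**One head per slice.** A head occupies $m\le d$ consecutive coordinates, which have distinct offsets modulo $d$. One dimension-wise layer can therefore move head $a$ into slice $a$ for every $a\le h$, keeping offsets and discarding all other coordinates. A split-wise layer then puts each head, in order, at the start of its slice.

Call the composite $R$. It turns $X$ into the embedding whose slice $a$ is $[X^a,0]$. Since $d$ divides $D$, the same split-wise layer serves whichever slot holds $X$. Since $R$ only moves and discards coordinates, its transpose $R^\top$ (taken for slot 1) turns slices $[Y^a,*]$ into the variable $[Y^1,\dots,Y^h,0,\dots,0]$.

*Proof of Lemma 3.2.* Pack $Q,K,V$. Apply softmax attention whose three projections are $R$ on slots 1, 2 and 3. Slice $a$ of the output is $[A_aV^a,0]$. Apply $R^\top$. ∎

*Proof of Lemma 4.2.* Recall that $P_c=[0,p_c]$. Pack $Q,K,G$, and do the following for each $c\in\mathcal C$.

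1. Apply softmax attention with the query and key projections of the previous proof, zero value projection, and position matrix $P_c$ on the values. Slice $a$ of the output is $[0,A_ap_c]$.
2. Add the image of $G$ under $R$. Slice $a$ becomes $Z_a=[G^a,A_ap_c]$.
3. Apply linear attention with zero query projection, position matrix $P_c$ on the queries, and identity key and value projections. Slice $a$ of the output is
$$P_cZ_a^\top\Lambda Z_a=\big[\,p_c(A_ap_c)^\top\Lambda G^a,\ *\,\big].$$

By (5), the sum of these outputs over $c$ has slices $[A_a^\top\Lambda G^a,*]$. Apply $R^\top$. The number of windows is $|\mathcal C|=\lceil T/w\rceil\le2\lceil T/d\rceil$. ∎

**Remark B.1.** If $S\le2$, three variables do not fit in one embedding, either here or in TinT. Our proof still applies if the three projections of an attention layer may read different earlier outputs. One omits all packing, takes $w=d$ and $P_c=p_c$, and in step 3 reads the keys from step 1 and the values from $G$ through $R$. The same count then gives the constants 34, 74 and 3.

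## C. Language model head

*Proof of Lemma 4.3.* Let $X$ be available and let $k=\pm1$. Apply linear attention with zero query and key projections, position matrices $P_{c+k}$ on the queries and $P_c$ on the keys, and identity value projection. The output is $p_{c+k}p_c^\top\Lambda X$. By (4), summing over $c\in\mathcal C$ makes $N_k\Lambda X$ available. Row $t$ of this matrix is row $t-k$ of $X$ if $1\le t-k\le r$, and is zero otherwise.

The language model head gives $Y=\operatorname{softmax}(X_{\rm out}E^\top)E$. Now form
$$N_{-1}\Lambda\,(N_1\Lambda Y-U).$$
For $t<r$, its row $t$ is row $t$ of $Y$ minus row $t+1$ of $U$. Its other rows are zero. So it equals $\partial X_{\rm out}$. ∎

## D. Weights as prefix embeddings

**Proposition D.1.** *Suppose, as in TinT, that $\kappa=\lceil D/S\rceil$ prefix positions precede the text and that each layer may be fed prefix embeddings. Then Theorem 1.1 holds for a simulator whose counted weights do not depend on the auxiliary weights. This simulator writes the updated parameters explicitly in the prefix.*

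*Proof.* Give every variable $\kappa$ prefix rows. Extend $\Lambda$ by ones on the diagonal, and extend $U$, $X_0$ and the position matrices by zero rows. Let the softmax mask keep the prefix and the text apart.

Pad the $D\times D$ identity matrix and $M$ with zero rows, and cut each into $S$ blocks of $\kappa$ rows. Let $I_{(i)}$ and $M_{(i)}$ be the variables that hold the $i$th blocks in the prefix and are zero on the text. Let $\beta$ hold $b^\top$ in the first prefix row and be zero elsewhere. These variables are supplied as prefix embeddings. Since $\sum_iI_{(i)}^\top\Lambda M_{(i)}=M$,
$$XM=\sum_iXI_{(i)}^\top\Lambda M_{(i)},\qquad GM^\top=\sum_iGM_{(i)}^\top\Lambda I_{(i)},\qquad \mathbf 1b^\top=CI_{(1)}^\top\Lambda\beta .$$
Each term is a triple product of the kind in Lemma 3.1. So the forward and backward passes need no layer that depends on $(M,b)$, and their text rows are as before.

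Every $\partial Y$ vanishes on the prefix. Indeed, the linear attention layers in Lemmas 4.2 and 4.3 have zero queries there, and the other backward rules preserve zero rows. Hence
$$M_{(i)}-\eta\,I_{(i)}X^\top\Lambda\,\partial Y\qquad\text{and}\qquad\beta-\eta\,I_{(1)}C^\top\Lambda\,\partial Y$$
are the prefix embeddings of $M'$ and $b'$, and Lemma 3.1 makes them available. A forward pass with these embeddings evaluates the updated model.

The $28L+2$ split-wise layers that held the auxiliary weights are gone. The zero rows of the position matrices add $\kappa d\le S^2D^2/h$ entries, which is no more than one such layer. So the parameter bound still holds. ∎

This variant has $O(S)$ times as many layers. Its updated parameters have the same format as the original ones, so the passes can be repeated for any number of gradient steps.
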